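# Query Planning for Independent Classifiers with Minimal Cost at Every Error Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown label can be predicted by combining noisy sources, such as features, annotators, or language models. We study how often each source should be queried so that every label meets its error tolerance at minimal total cost. The best existing guarantee replaces the errors by Chernoff bounds, and it is tight only as the tolerances tend to zero. We treat the exact errors at all tolerances through a multiple-choice minimum-cost knapsack with vector weights. For arbitrary cost functions and query limits, our deterministic algorithm returns a plan that costs no more than the optimum, with a decision rule that meets every tolerance up to a factor $1+\varepsilon$. It takes time $N^{(dB/\varepsilon)^{O(d)}}$ for input length $N$, $d$ labels, and log-likelihood ratios bounded by $B$. It also selects conditionally independent features under a budget with Bayes error within a factor $1+\varepsilon$ of the minimum. The planning task becomes NP-hard if any one of $d$, $B$, and $1/\varepsilon$ is unbounded.

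## 1 Introduction

Many classification systems buy their evidence. A physician orders tests, a crowdsourcing platform hires annotators, and an application sends one prompt to several language models. In the standard model, the answers are independent given the true label. The system fixes the number of queries to each source, collects the answers, and predicts a label.

**The error of a plan is not a sum of contributions from its sources.** It has been known for more than fifty years that the individually best measurements need not form the best set [1], [2]. Even evaluating one plan exactly is #P-hard, since this computes the total variation distance between product distributions [3]. Additive approximations say little when the permitted error is small.

Dean, Zhang, Jasin, and Liu [4] recently asked how cheapest plans with an error tolerance for each label can be computed with provable guarantees. They optimize a Chernoff surrogate and show that it becomes tight for a fixed instance as the tolerances vanish. This leaves open **whether the exact problem admits an approximation scheme at a given tolerance**. To our knowledge, this is open even for two labels.

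Our approach comes from Pilla's work on the energy consumption of Federated Learning [5]. There, the possible workloads of a device form a class of knapsack items, and a dynamic program finds the cheapest packing for each exact occupancy. We keep this recurrence and change the meaning of occupancy. We construct **a vector of bounded dimension that adds over queries and determines the error up to a factor $1+\varepsilon$**, even when that error is exponentially small. Our contributions are the following.

⋆ We give an approximation scheme that loses nothing in cost and a factor $1+\varepsilon$ in error, for arbitrary cost functions, limits, and tolerances (Theorem 1).

⋆ For linear costs and small tolerances, we meet the tolerances exactly with a cost ratio that depends only on $d$, $B$, and the largest tolerance (Theorem 2).

⋆ We prove that each restriction in Theorem 1 is needed unless P = NP (Theorems 3–5).

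Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the knapsack solution, Section 5 treats specific scenarios, and Section 6 concludes.

## 2 Related Work

### 2.1 Selection of Independent Sources

Elashoff et al. [1] and Cover [2] showed that ranking features one at a time can fail. Frank, Geiger, and Yakhini [6] minimize the Bayes error of Gaussian features by branch and bound. Zheng et al. [7] select crowd workers under a budget with a heuristic search. Krause and Guestrin [8] obtain a constant-factor guarantee for information gain, which is a different objective.

The closest work is that of Dean et al. [4]. They consider linear costs and the maximum a posteriori (MAP) rule, and they prove NP-hardness from Set Cover. For sufficiently small $\alpha_{\min}$, the smallest tolerance, their surrogate optimum is within a factor

$$1+O\!\left(\frac{\log\log(1/\alpha_{\min})}{\log(1/\alpha_{\min})}\right)$$

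of the true optimum. Both the hidden constant and the threshold on $\alpha_{\min}$ depend on the instance. Their approximation scheme concerns the surrogate.

We optimize the decision rule along with the plan, so our benchmark cost is at most theirs. Section 5.5 shows that this freedom is necessary for our guarantee.

### 2.2 Knapsack Problems and Sums of Random Variables

The recurrence in [5] is an exact-occupancy form of the dynamic program for the multiple-choice knapsack [9]. Li and Yuan [10] and De [11] apply dynamic programming to summaries of distributions, with additive error in probability.

Our analysis borrows moment matching from Daskalakis and Papadimitriou [12]. From Diakonikolas, Kane, and Stewart [13] it borrows the idea of treating the small and large parts of a Fourier transform separately. Those results concern summands on a common finite support. Log-likelihood ratios have no such support, and rounding them to a fixed grid causes errors that grow with the number of queries. We instead match cumulants after attaching a winding number to each answer.

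Exponential tilting is classical [14]. Rounding to evaluate a single plan appears in [7]. Sidon sequences, used in Section 5, appear in the knapsack hardness proofs of Caprara et al. [15].

## 3 Definition of the Planning Problem

There are $d\ge2$ labels and $n$ sources. Under label $y$, source $i$ gives answer $\omega$ from a finite alphabet with rational probability $p_i(\omega\mid y)>0$. All queries are independent given $y$. An integer $B\ge1$ satisfies

$$\left|\ln\frac{p_i(\omega\mid y)}{p_i(\omega\mid y')}\right|\le B\qquad\text{for all } i,\omega,y,y'.$$

A **plan** is an integer vector $x$ with $0\le L_i\le x_i\le U_i$. Its cost is $C(x)=\sum_iC_i(x_i)$, where each $C_i$ is an arbitrary table of nonnegative rationals. Put $T=\sum_iU_i\ge1$. The input length $N$ is at least $T$, so for costs given by a formula our algorithms are pseudo-polynomial in the query limits.

A **rule** is a possibly randomized map from the answers to a label. Let $\mathrm{err}_y$ be its error probability under label $y$. For rational tolerances $\alpha_y\in(0,1)$, define

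$$\rho(x)=\min_{\text{rules}}\ \max_y\ \mathrm{err}_y/\alpha_y .$$

**Definition 1 (Minimal Cost Query Plan).** A plan is *feasible* if $\rho(x)\le1$. OPT is the least cost of a feasible plan, or $\infty$ if there is none. An algorithm solves the problem *with slack $\varepsilon$* if it returns a plan of cost at most OPT and a rule with $\mathrm{err}_y\le(1+\varepsilon)\alpha_y$ for all $y$. If $\mathrm{OPT}=\infty$, it may report infeasibility instead.

Let $P_y^x$ be the joint law of the answers under label $y$. For $p\in\mathbb R_{\ge0}^d$, put $f(p)=\sum_yp_y-\max_yp_y$. For weights $u\ge0$, the **risk** of a plan is

$$\mathcal R_u(x)=\min_{\text{rules}}\sum_yu_y\,\mathrm{err}_y=\sum_\omega f\big(u_1P_1^x(\omega),\dots,u_dP_d^x(\omega)\big).$$

When $u$ is a prior, this is the Bayes error. Set $w_y=1/\alpha_y$. The minimax theorem gives

$$\rho(x)=\max_{\lambda\ge0,\ \sum_y\lambda_y=1}\mathcal R_{(\lambda_1w_1,\dots,\lambda_dw_d)}(x),\qquad \rho(x)\le\mathcal R_w(x)\le d\,\rho(x).\tag{1}$$

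The **pairwise risk** of labels $a<b$ is $r_{ab}(x)=\sum_\omega\min\{w_aP_a^x(\omega),w_bP_b^x(\omega)\}$. Since $\min(p_a,p_b)\le f(p)\le\sum_{a<b}\min(p_a,p_b)$, we have

$$\max_{a<b}r_{ab}(x)\le\mathcal R_w(x)\le\sum_{a<b}r_{ab}(x).\tag{2}$$

### 3.1 Problem Example

Take two labels and a common tolerance $\alpha$. Source 1 reports the wrong label with probability $0.2$ and costs 2 per query. Source 2 does so with probability $0.15$ and costs 5. The nonempty plans of cost at most 6 are listed below.

| Plan | Cost | Error | Chernoff bound $\sum_\omega\sqrt{P_1^xP_2^x}$ |
|---|---|---|---|
| $(1,0)$ | 2 | 0.2 | 0.8 |
| $(2,0)$ | 4 | 0.2 | 0.64 |
| $(0,1)$ | 5 | 0.15 | 0.714 |
| $(3,0)$ | 6 | 0.104 | 0.512 |

For $\alpha=0.2$, $0.15$, and $0.11$, the optimal plans are $(1,0)$, $(0,1)$, and $(3,0)$. They are not nested. The Chernoff bound also ranks $(2,0)$ and $(0,1)$ in the wrong order. Bringing that bound below $0.15$ costs 18, whereas OPT is 5.

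## 4 Solution as a Knapsack Problem

We first construct the knapsack instances, then give the algorithm, and finally prove its guarantee. Throughout this section, $\varepsilon\in(0,1]$ is rational.

### 4.1 A Knapsack with Vector Occupancy

As in [5], source $i$ gives a class of items $j=L_i,\dots,U_i$, and item $j$ costs $C_i(j)$. The item now has an integer weight vector $\mathbf v_{ij}$. The **occupancy** of a plan is $\sum_i\mathbf v_{i,x_i}$. We seek a cheapest plan for each attainable occupancy. We use exact occupancies because the risk need not be monotone in the coordinates defined next.

#### 4.1.1 Transformation from Planning to Knapsack Problem

Fix a sufficiently large absolute integer constant $c$, and set

$$\tau=\frac{\varepsilon}{cd^4},\qquad \delta=\frac{\tau}{3^{42B}},\qquad \eta=\Big(\frac{\delta\tau}{dB}\Big)^{cd},\qquad m=\Big\lceil c\log_2\frac1\eta\Big\rceil,$$

$$F=\lceil m/\tau\rceil,\qquad \xi=(dF)^{-cm^2},\qquad h=\frac1{10dB}.$$

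The hidden constants in Lemmas 1–4 are absolute and do not depend on $c$.

**Tilts.** A query to source $i$ produces the vector

$$X_i(\omega)=\big(\ln[p_i(\omega\mid y)/p_i(\omega\mid1)]\big)_{y=1}^d\in[-B,B]^d.$$

Let $Z$ be the sum of these vectors over the queries of a plan. For labels $a<b$ and $s\in[0,1]$, define

$$\gamma_i(s)=-\ln\sum_\omega p_i(\omega\mid a)^{1-s}p_i(\omega\mid b)^s\in[0,B].$$

The *tilted law* of source $i$ is $e^{\gamma_i(s)}p_i(\cdot\mid a)^{1-s}p_i(\cdot\mid b)^s$. Put

$$M(x)=w_a^{1-s}w_b^s\,e^{-\sum_ix_i\gamma_i(s)},\qquad Y=\ln\frac{w_b}{w_a}+Z_b-Z_a,\qquad g_s(z)=\min\{e^{-sz},e^{(1-s)z}\}.$$

When the answers are drawn independently from the tilted laws,

$$r_{ab}(x)=M(x)\,\mathbb E\,g_s(Y).\tag{3}$$

**Definition 2 (Lifts and signatures).** Let $X$ be a finitely supported random vector in $[-B,B]^d$. A *lift* of $X$ at $t_0\in\mathbb R^d$ is an integer-valued random variable $J$ on the same space such that, for some $\theta\in\{0,\pi\}$,

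$$\mathbb E\cos(t_0\cdot X-\theta)\ge-0.1\qquad\text{and}\qquad|t_0\cdot X-2\pi J-\theta|\le3.2\ \text{ always}.$$

Fix a lift at each $t_0\in h\mathbb Z^d\cap[-F,F]^d$. The *signature* of $X$ lists, for each such $t_0$, all joint cumulants of $(X,J)$ of orders $1,\dots,m$.

A lift exists at every $t_0$. One choice of $\theta$ makes the expectation nonnegative, and $J$ can then be the integer nearest to $(t_0\cdot X-\theta)/2\pi$. Both inequalities leave room for numerical error, so finite precision suffices to find a lift.

**Weights.** Order the $T$ query slots $(i,j)$, $1\le j\le U_i$, lexicographically. A plan uses the slots with $j\le x_i$. A **guess** specifies two things for each pair $a<b$:

- a tilt $s\in[0,1]$ that is a multiple of $1/(TB^2)$;
- a cut that splits the ordered slots into a front and a back.

Given a guess, each slot $(i,j)$ receives a vector with three blocks per pair. The first block holds $\gamma_i(s)$. The signature of $X_i$ under the tilted law goes into the second block for a front slot and into the third for a back slot. The remaining block is zero.

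Approximate every entry to within $\xi/(2T)$ by an integer multiple of $\xi/(2T)$, and record that integer. The weight $\mathbf v_{ij}$ is the sum over the first $j$ slots of source $i$. Thus two plans with equal occupancy have unrounded totals that differ by at most $\xi$ in each coordinate.

### 4.2 Dynamic Programming Solution

Let $K_i(\mathbf v)$ be the least cost of reaching occupancy $\mathbf v$ with the first $i$ classes. Start from $K_0(\mathbf 0)=0$ and $K_0=\infty$ elsewhere. The recurrence of [5] reads

$$K_i(\mathbf v)=\min_{L_i\le j\le U_i}\big\{K_{i-1}(\mathbf v-\mathbf v_{ij})+C_i(j)\big\}.\tag{4}$$

To evaluate a plan, approximate each coordinate of each $X_i(\omega)$ to within $\varepsilon/(8T)$ by a multiple of $\varepsilon/(8T)$. The resulting sum $\hat Z$ takes $O(BT^2/\varepsilon)^d$ values. Convolution gives its exact law under each label. Define $\hat\rho(x)$ and $\hat{\mathcal R}_u(x)$ by allowing only rules that depend on $\hat Z$. A linear program gives $\hat\rho(x)$ and a rule that attains it.

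**Algorithm 1: Query planning by dynamic programming.**

1. For every guess:
   - compute the weights $\mathbf v_{ij}$ and the table (4);
   - store one cheapest plan for each attainable occupancy.
2. Compute $\hat\rho(x)$ and its rule for every stored plan.
3. Return a cheapest stored plan with $\hat\rho(x)\le1+\varepsilon$, together with its rule. If there is none, report infeasibility.

Both $m$ and $F$ are polynomial in $dB/\varepsilon$. A signature has at most $(20dBF+1)^d(m+1)^{d+1}=(dB/\varepsilon)^{O(d)}$ entries, each of magnitude at most $(m^2(dFB+2))^m$. Each coordinate of an occupancy is therefore an integer of magnitude at most $T^2\,2^{\mathrm{poly}(dB/\varepsilon)}$. There are at most $((TB^2+1)(T+1))^{d^2}$ guesses. The total time is $N^{(dB/\varepsilon)^{O(d)}}$.

#### 4.2.1 Proof of correctness

Lemmas 1 and 2 show that signatures nearly determine the law of a slightly smoothed sum. Lemmas 3 and 4 turn this additive statement into a relative one for the risk. Lemma 5 covers the evaluation step, and Theorem 1 combines them.

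**Lemma 1.** *Let $J$ be a lift of $X$ at $t_0$, let $\|t-t_0\|_\infty\le h$, and put $W=t\cdot X-2\pi J$. Then $|W-\mathbb EW|\le7$ and*

$$|\mathbb Ee^{\mathrm it\cdot X}|\le1-\operatorname{Var}(W)/64 .$$

*Proof.* Since $|(t-t_0)\cdot X|\le0.1$, we have $|W-\theta|\le3.3$ and $\mathbb E\cos(W-\theta)\ge-0.2$. This gives the first claim and $\operatorname{Var}W\le11$.

Put $\phi=\mathbb Ee^{\mathrm it\cdot X}=\mathbb Ee^{\mathrm iW}$. If $|\phi|<1/2$, the second claim follows. Otherwise write $\phi=|\phi|e^{\mathrm i\theta'}$ with $|\theta'-\theta|\le\pi$. Then $\cos(\theta'-\theta)\ge-0.4$, so $|\theta'-\theta|\le2$ and $|W-\theta'|\le5.3$.

The function $(1-\cos z)/z^2$ decreases on $(0,2\pi]$ and exceeds $1/64$ at $5.3$. Hence

$$1-|\phi|=\mathbb E[1-\cos(W-\theta')]\ge\mathbb E(W-\theta')^2/64\ge\operatorname{Var}(W)/64.\qquad\blacksquare$$

**Lemma 2.** *Let $Z$ and $Z'$ each be a sum of any finite number of independent, finitely supported vectors in $[-B,B]^d$. Suppose their summed signatures differ by at most $\xi$ in each entry. If $G$ is an independent standard Gaussian vector, then*

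$$d_{\mathrm{TV}}(Z+\tau G,\ Z'+\tau G)\le\delta .$$

*Proof.* Let $\phi,\phi'$ be the characteristic functions of $Z,Z'$, and let $\Sigma,\Sigma'$ be their covariance matrices.

*Step 1: $|\phi(t)-\phi'(t)|\le\eta$ on $[-F,F]^d$.* Take the grid point $t_0$ nearest to $t$. Let $S$ be the sum of the variables $W$ from Lemma 1 over the summands of $Z$, and define $S'$ likewise. Then

$$\phi(t)=\mathbb Ee^{\mathrm iS},\qquad|\phi(t)|\le e^{-\operatorname{Var}(S)/64},\tag{5}$$

and the same holds for $\phi'$ and $S'$. Cumulants are multilinear and add over independent summands. The first $m$ cumulants of $S$ and $S'$ therefore differ by at most $\zeta=(dF+7)^m\xi\le1$.

Put $V_0=64\ln(2/\eta)$. If $\operatorname{Var}S\ge V_0+1$, then (5) bounds both $|\phi(t)|$ and $|\phi'(t)|$ by $\eta/2$.

Otherwise both variances are at most $V_0+2$. Write $\bar S=S-\mathbb ES$. For $|z|\le14$ we have $e^z\le1+z+e^{14}z^2$. Applying this to each centered summand gives

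$$\mathbb Ee^{2|\bar S|}\le H:=2\exp\big(4e^{14}(V_0+2)\big)=\eta^{-O(1)}.$$

Consequently $\mathbb E|\bar S|^r\le H\,r!\,2^{-r}$ for all $r$, and

$$\Big|\mathbb Ee^{\mathrm i\bar S}-\sum_{r=0}^m\frac{\mathrm i^r\,\mathbb E\bar S^r}{r!}\Big|\le H2^{-m}\le\frac\eta4$$

for large $c$. The same bounds hold for $\bar S'$.

It remains to compare the moments. A cumulant of order $r$ is a sum over at most $r^r$ set partitions of products of moments, with coefficients of magnitude at most $r^r$. For $r\le m$, the moments of order $r$ have magnitude at most $(Hm)^r$. The cumulants of $\bar S$ and $\bar S'$ of order $r$ thus have magnitude at most $(Hm^3)^r$.

Conversely, a moment is a sum over set partitions of products of cumulants. Replacing one factor at a time shows that moments of order at most $m$ differ by at most $(Hm^5)^m\zeta$. Including the difference of the means, we obtain

$$|\phi(t)-\phi'(t)|\le\eta/2+e\,(Hm^5)^m\zeta+\zeta\le\eta .$$

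The last step uses $H\le2^m$, $1/\eta\le2^m$, and the choice of $\xi$.

*Step 2: the characteristic functions have small integrals.* Take any $t_0\in h\mathbb Z^d$, possibly outside $[-F,F]^d$, and choose lifts there. As a function of $t\in\mathbb R^d$, the quantity

$$q(t)=\operatorname{Var}S+\|t-t_0\|_2^2$$

is a nonnegative quadratic polynomial with quadratic part $t^\top(\Sigma+I)t$. If $t_*$ minimizes it, then $q(t)\ge(t-t_*)^\top(\Sigma+I)(t-t_*)$.

On the cube of side $h$ centered at $t_0$, (5) gives $|\phi(t)|^{1/2}\le2e^{-q(t)/128}$. Therefore

$$\int_{\text{cube}}|\phi(t)|^{1/2}\,dt\le2(128\pi)^{d/2}\det(\Sigma+I)^{-1/2}.\tag{6}$$

Signatures contain the covariances, and $d\xi\le1/2$, so $\Sigma'+I\succeq(\Sigma+I)/2$. Hence (6) holds for $\phi'$ with an extra factor $2^{d/2}$.

*Step 3: inversion.* Put $D(t)=|\phi(t)-\phi'(t)|\,e^{-\tau^2\|t\|_2^2/2}$. Step 1 and the choice of $F$ give $D\le\eta$ everywhere. Thus

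$$D(t)\le\sqrt{\eta D(t)}\le\sqrt\eta\,\big(|\phi(t)|^{1/2}+|\phi'(t)|^{1/2}\big)\,e^{-\tau^2\|t\|_2^2/4}.$$

The suprema of the last factor over the cubes sum to $O(dB/\tau)^d$. By (6) and Fourier inversion, the densities $\varphi,\varphi'$ of the two smoothed sums satisfy

$$\|\varphi-\varphi'\|_\infty\le\sqrt\eta\;O(dB/\tau)^d\det(\Sigma+I)^{-1/2}.$$

Consider the ellipsoid $\mathcal E=\{z:(z-\mathbb EZ)^\top(\Sigma+I)^{-1}(z-\mathbb EZ)\le2d/\delta\}$. By Markov's inequality, $Z+\tau G$ lies outside it with probability at most $\delta/2$. Its volume is at most $(8d/\delta)^{d/2}\det(\Sigma+I)^{1/2}$. The determinants cancel, and

$$\int(\varphi-\varphi')_+\le\frac\delta2+\sqrt\eta\,(8d/\delta)^{d/2}\,O(dB/\tau)^d\le\delta$$

for large $c$. $\blacksquare$

The next lemma uses the Berry–Esseen theorem in the following form [16]. Let $V_k$ be independent centered variables whose sum has variance $\sigma^2>0$. The distribution function of the sum is within $\sum_k\mathbb E|V_k|^3/\sigma^3$ of that of $\mathcal N(0,\sigma^2)$.

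**Lemma 3.** *Let $\bar Y$ be a sum of independent variables in $[-B,B]$, minus its mean. Let $\sigma^2$ be its variance, and put $\bar s=\min(s,1-s)$ and $\beta=1/\max\{1,\sigma\bar s\}$. Then*

$$\sup_z\mathbb E\,g_s(z+\bar Y)\le3B\beta\qquad\text{and}\qquad\mathbb E\,g_s(\bar Y)\ge e^{-40B}\beta/8 .$$

*Proof.* If $\sigma>0$, the probability of any interval is within $4B/\sigma$ of its Gaussian value.

The upper bound is immediate if $\sigma\bar s\le1$, since $g_s\le1$. Otherwise note that the superlevel sets of $g_s$ are intervals and $\int g_s\le2/\bar s$. Hence

$$\mathbb E\,g_s(z+\bar Y)\le\frac2{\sqrt{2\pi}\,\sigma\bar s}+\frac{4B}\sigma\le\frac{3B}{\sigma\bar s}.$$

For the lower bound, assume $s\le1/2$, as $g_s(z)=g_{1-s}(-z)$. If $\sigma\le20B$, Chebyshev's inequality gives $\Pr[|\bar Y|\le40B]\ge3/4$, which suffices.

If $\sigma>20B$, put $z_0=\sigma\min\{1,20B\beta\}$. Then $20B\le z_0\le\sigma$ and $sz_0\le20B$. We get

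$$\Pr[0\le\bar Y\le z_0]\ge\frac{0.34z_0-4B}{\sigma}\ge\frac{0.14z_0}{\sigma}\ge0.14\beta,$$

and $g_s\ge e^{-20B}$ on this interval. $\blacksquare$

We now choose the tilt for a plan $x$ and a pair $a<b$. The derivative of $\ln M(x)$ in $s$ is $\mathbb EY$. Its second derivative is $\operatorname{Var}Y\le TB^2$.

- If $\mathbb EY\ge0$ at $s=0$, take $s=0$.
- Otherwise, if $\mathbb EY\le0$ at $s=1$, take $s=1$.
- In the remaining case, take a multiple of $1/(TB^2)$ at which $|\mathbb EY|\le1$.

We call this tilt **balanced** for $x$. It satisfies $g_s(\mathbb EY)\ge1/e$. Since $g_s(z+z')\ge g_s(z)g_s(z')$, Lemma 3 and (3) give

$$r_{ab}(x)\ge e^{-41B}M(x)\,\beta/8,\tag{7}$$

where $\beta$ is computed from $\sigma^2=\operatorname{Var}Y$.

**Lemma 4.** *For every plan $x$ there is a guess under which every plan $x'$ with the same occupancy satisfies*

$$\mathcal R_u(x')\le\mathcal R_u(x)+\frac\varepsilon{4d}\,\mathcal R_w(x)\qquad\text{for all }0\le u\le w .$$

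*Proof.* For each pair, take a balanced tilt. One query contributes at most $B^2$ to $\sigma^2$. We can therefore place the cut so that the front and the back of $x$ each contribute at least $\sigma^2/2-B^2$. This defines the guess. By continuity, we may assume $u>0$.

*Splitting the risk.* On positive vectors, write $f=\sum_{a<b}f_{ab}$, where

$$f_{ab}(p)=\frac{f(p)\min(p_a,p_b)}{\sum_{a'<b'}\min(p_{a'},p_{b'})}\le\min(p_a,p_b).$$

Fix a pair. By homogeneity, its contribution to $\mathcal R_u(x)$ is $M(x)\,\mathbb E\psi(Z)$ under the tilted laws, where

$$\psi(z)=\frac{f_{ab}(u_1e^{z_1},\dots,u_de^{z_d})}{(w_ae^{z_a})^{1-s}(w_be^{z_b})^s}\le g_s\Big(\ln\frac{w_b}{w_a}+z_b-z_a\Big).\tag{8}$$

The function $\psi$ is built by products and quotients from four functions of $(e^{z_y})_y$. Each of them is monotone and homogeneous of degree one. Hence $\ln\psi$ is 4-Lipschitz in the maximum norm.

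*Smoothing.* Write $Z=Z^{(1)}+Z^{(2)}$ for the front and back sums of $x$. Put $A_j=Z^{(j)}+\tau G_j$ with independent standard Gaussian vectors $G_j$. Define $Z'$ and $A_j'$ from $x'$ in the same way. The Lipschitz bound gives

$$\mathbb E\psi(A_1+A_2)=e^{\pm O(d\tau)}\,\mathbb E\psi(Z),\qquad\mathbb E\psi(A_1'+A_2')=e^{\pm O(d\tau)}\,\mathbb E\psi(Z').\tag{9}$$

By Lemma 2, $d_{\mathrm{TV}}(A_j,A_j')\le\delta$ for $j=1,2$.

*Replacing one half at a time.* We claim that each $A\in\{A_1,A_2,A_1',A_2'\}$ satisfies

$$\sup_z\mathbb E\psi(z+A)\le6B\beta .$$

If $\sigma<3B$, the right side exceeds 1 and there is nothing to prove. Suppose $\sigma\ge3B$. Corresponding halves of $x$ and $x'$ contribute variances to $Y$ that differ by at most $4\xi\le1$. Each of the four halves thus contributes at least $\sigma^2/2-B^2-1\ge\sigma^2/4$. The claim follows from (8) and Lemma 3 after conditioning on the Gaussian vector.

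Now replace $A_1$ by $A_1'$, and then $A_2$ by $A_2'$. In each step, first average over the other half. Each step changes the expectation of $\psi$ by at most $6B\beta\delta$. By (7) and (2),

$$M(x)\,\big|\mathbb E\psi(A_1'+A_2')-\mathbb E\psi(A_1+A_2)\big|\le96Be^{41B}\delta\,r_{ab}(x)\le96\tau\,\mathcal R_w(x).$$

*Collecting the errors.* Equal occupancy gives $M(x')\le e^\xi M(x)$, and $\xi\le\tau$. We also have $M(x)\,\mathbb E\psi(Z)\le r_{ab}(x)\le\mathcal R_w(x)$. Together with (9), this yields

$$M(x')\,\mathbb E\psi(Z')\le M(x)\,\mathbb E\psi(Z)+O(d\tau)\,\mathcal R_w(x).$$

Summing over the pairs gives an excess of $O(d^3\tau)\,\mathcal R_w(x)$. For large $c$, this is at most $\varepsilon\,\mathcal R_w(x)/(4d)$. $\blacksquare$

**Lemma 5.** *For every plan and all $u\ge0$, we have $\mathcal R_u\le\hat{\mathcal R}_u\le e^{\varepsilon/4}\mathcal R_u$ and $\rho\le\hat\rho\le e^{\varepsilon/4}\rho$.*

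*Proof.* Restricting the rules gives the lower bounds. For the upper bound, predict a label $\hat y$ that maximizes $u_ye^{\hat Z_y}$. Fix the answers $\omega$, put $p_y=u_yP_y^x(\omega)$, and let $y^*$ maximize $p_y$.

Since $\|\hat Z-Z\|_\infty\le\varepsilon/8$, we have $p_{y^*}\le e^{\varepsilon/4}p_{\hat y}$. If $\hat y\ne y^*$, then $p_{\hat y}\le f(p)$. In either case the loss $f(p)+p_{y^*}-p_{\hat y}$ is at most $e^{\varepsilon/4}f(p)$. Summing over $\omega$ proves the first claim. The second follows from (1), which also holds for rules based on $\hat Z$. $\blacksquare$

**Theorem 1.** *Both of the following tasks can be performed deterministically in time $N^{(dB/\varepsilon)^{O(d)}}$.*

*(a) Solve the Minimal Cost Query Plan problem with slack $\varepsilon$.*

*(b) Given a positive prior and a budget that some plan meets, find a plan within the budget whose Bayes error is at most $1+\varepsilon$ times the minimum over such plans.*

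*Proof.* (a) Every rule returned by Algorithm 1 has errors at most $(1+\varepsilon)\alpha_y$. Suppose $x$ is an optimal feasible plan, and take its guess from Lemma 4. By induction on $i$, (4) gives the least cost of each occupancy. The algorithm therefore stores a plan $x'$ with the occupancy of $x$ and $C(x')\le\mathrm{OPT}$. Lemma 4 and (1) give

$$\rho(x')\le\rho(x)+\frac\varepsilon{4d}\mathcal R_w(x)\le1+\frac\varepsilon4 .$$

By Lemma 5, $\hat\rho(x')\le e^{\varepsilon/2}\le1+\varepsilon$. Thus $x'$ is eligible in step 3, and the returned plan costs at most OPT.

(b) Lemmas 4 and 5 hold for any positive vector $w$. Take $w$ to be the prior, and return the stored plan within the budget that minimizes $\hat{\mathcal R}_w$. Applying both lemmas with $u=w$ bounds the ratio by $e^{\varepsilon/4}(1+\varepsilon/4)\le1+\varepsilon$. $\blacksquare$

With $L_i=0$, $U_i=1$, unit costs, and budget $k$, part (b) is an approximation scheme for choosing the best $k$ independent measurements.

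## 5 Guarantees and Limits in Specific Scenarios

Section 5.1 removes the slack for linear costs. Section 5.2 introduces a construction that Sections 5.3 and 5.4 use to treat unbounded $1/\varepsilon$ and $B$. Section 5.5 treats many labels and a prescribed rule.

### 5.1 Linear Costs with Loose Upper Limits

Suppose $C_i(j)=c_ij$, and suppose some optimal plan $x$ has $2x_i\le U_i$ for all $i$. We run Algorithm 1 with tolerances $\alpha_y/2$ and slack 1. Put

$$\ell=\ln(1/\max_y\alpha_y),\qquad\Delta=45B+2\ln d .$$

**Theorem 2.** *If $\ell\ge4\Delta$, this returns a plan and a rule that meet all the original tolerances, at cost at most $(1+4d^2\Delta/\ell)\,\mathrm{OPT}$.*

*Proof.* By Theorem 1, it suffices to exhibit a plan within this cost that has $\rho\le1/2$. Fix a pair $a<b$ and its balanced tilt for $x$, and put $\Gamma=\sum_ix_i\gamma_i(s)$.

We first show that $\Gamma$ is large. The function $\gamma_i$ vanishes at 0 and 1, and $-\gamma_i''$ is the tilted variance of one query's contribution to $Y$. Any two tilted laws have density ratio at least $e^{-2B}$, so these variances agree within a factor $e^{2B}$. It follows that $\Gamma\ge\frac12s(1-s)e^{-2B}\sigma^2$. Hence

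$$\ln(1/\beta)\le\tfrac12\ln(1+2e^{2B}\Gamma)\le B+\Gamma .$$

Feasibility gives $r_{ab}(x)\le w_a\mathrm{err}_a+w_b\mathrm{err}_b\le2$, and we have $M(x)\ge e^{\ell-\Gamma}$. Now (7) yields $\ell\le2\Gamma+45B$. Therefore $\Gamma\ge\ell/4\ge\Delta$.

Sort the queries of $x$ by increasing $c_i/\gamma_i(s)$, placing those with $\gamma_i(s)=0$ last. Mark the shortest prefix whose $\gamma$-values sum to at least $\Delta$. That sum is at most $\Delta+B\le2\Delta$, so the prefix costs at most $(8\Delta/\ell)\,\mathrm{OPT}$.

Do this for every pair, and form $x^+$ from $x$ by repeating each marked query once. This plan respects the limits and the stated cost bound. Adding queries cannot decrease $\sigma$. Thus (3), Lemma 3, and (7) give

$$r_{ab}(x^+)\le3B\beta\,e^{-\Delta}M(x)\le24Be^{41B-\Delta}r_{ab}(x)\le48Be^{-4B}d^{-2}\le d^{-2}.$$

By (1) and (2), $\rho(x^+)\le1/2$. $\blacksquare$

For a common tolerance, this removes the $\log\log$ factor from the ratio in [4], with our optimized rule in place of MAP. The constants also no longer depend on the costs or on how weak the sources are.

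### 5.2 Additional Definitions for the Lower Bounds

**Symmetric sources.** Fix a rational $\lambda>1$. Let $\mu$ be an even, nonnegative, finitely supported rational function on $\mathbb Z$ with $\sum_j\mu(j)\lambda^j=1$. On its support it defines a source with

$$p(j\mid1)=\mu(j)\lambda^j,\qquad p(j\mid2)=\mu(j)\lambda^{-j}.$$

Note that $\sum_j\mu(j)\le1$. If $\mu_x$ is the convolution over the queries of a plan, its Bayes error under the uniform prior is

$$\mathrm{err}(x)=\tfrac12\sum_z\mu_x(z)\lambda^{-|z|}.\tag{10}$$

MAP with fair tie-breaking has this error under both labels. For a common tolerance $\alpha$, we therefore have $\rho(x)=\mathrm{err}(x)/\alpha$.

**Graph encoding.** Take an Independent Set instance with vertices $1,\dots,v$ and target size $2\le k\le v$. Put

$$A=10v^3,\qquad a_u=A+2vu^2+u\in[A,1.3A].$$

The sum $a_u+a_{u'}$ determines $u+u'$ by reduction modulo $2v$. It then determines $u^2+u'^2$, and hence the pair. Say that $u$ and $u'$ *conflict* if they are equal or adjacent. Let $\mathcal B$ consist of the numbers $\pm(a_u+a_{u'})$ over conflicting pairs.

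Let $q\le1/(64k^3)$ and $q_u\in[q,2q]$. Let $\nu_u$ be the law with mass $q_u/2$ at each of $\pm a_u$ and the rest at 0. For a list of at most $k$ vertices, let $S$ be a sum of independent draws from their laws. Then

$$\Pr[S\in\mathcal B]\ \begin{cases}\ge q^2/4&\text{if two entries of the list conflict},\\ \le8k^3q^3\le q^2/8&\text{otherwise.}\end{cases}\tag{11}$$

For the first case, let the two conflicting draws be nonzero with equal signs, and let all others be zero. In the second case, $S\in\mathcal B$ requires at least three nonzero draws.

The next two reductions have one source per vertex, at cost 1 per query, and a *gate* source at cost $k+1$ per query. All limits are $[0,2k+1]$. A plan of cost at most $2k+1$ either avoids the gate, or uses it once with at most $k$ vertex queries.

### 5.3 Small Slack

**Theorem 3.** *Unless P = NP, no algorithm solves the problem with slack $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$, even for $d=B=2$ and linear costs.*

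*Proof.* Put $R=2kA$, $\lambda=1+1/R$, and $q=1/(64k^3)$. Let $\theta_u=(\lambda^{a_u}+\lambda^{-a_u})/2-1$. Since $a_u\ln\lambda\le0.33$ and $a_v/a_u\le1.3$, we have $1\le\theta_v/\theta_u\le2$. Set $q_u=q\theta_v/\theta_u$ and $D=1+q\theta_v\le1+q$. Then $\mu_u=\nu_u/D$ defines a source for every vertex.

For the gate, put $\kappa=\min\{D-1,\ 1/(2R(R+1))\}$ and

$$\chi(z)=\begin{cases}1+\kappa\,\mathbf 1[z\in\mathcal B]&|z|\le R,\\ \lambda^{R-|z|}&|z|>R,\end{cases}\qquad \mu_0(j)=\frac{(\lambda+\lambda^{-1})\chi(j)-\chi(j-1)-\chi(j+1)}{\lambda^R(\lambda-\lambda^{-1})}.$$

The numerator vanishes for $|j|>R$ and equals $\lambda-1$ for $|j|=R$. For $|j|<R$, it is at least $1/(R(R+1))-2\kappa\ge0$.

The difference operator in the numerator maps $\lambda^{-|j|}$ to $(\lambda-\lambda^{-1})\mathbf 1[j=0]$. Summation by parts therefore gives

$$\sum_j\mu_0(j)\lambda^{-|z+j|}=\lambda^{-R}\chi(z).$$

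At $z=R$, this shows that $\mu_0$ is normalized. All log-likelihood ratios have magnitude at most $2R\ln\lambda\le2$.

A plan with the gate and $l\le k$ vertex queries has $|S|\le R$. By (10), its error is

$$\tfrac12\lambda^{-R}D^{-l}\big(1+\kappa\Pr[S\in\mathcal B]\big).$$

Set $\alpha=\frac12\lambda^{-R}D^{-k}(1+\kappa q^2/8)$ and $\varepsilon=\kappa q^2/16$. By (11), an independent set of size $k$ gives a feasible plan of cost $2k+1$.

Suppose there is no such set, and consider a plan of cost at most $2k+1$. If it uses the gate, then either $l<k$ or it contains a conflict. In both cases its error is at least

$$\tfrac12\lambda^{-R}D^{-k}(1+\kappa q^2/4)>(1+\varepsilon)\alpha .$$

If it avoids the gate, the all-zero answers alone give error at least $\frac12(1-3q)^{2k+1}>0.45$. This also exceeds $(1+\varepsilon)\alpha$, because $\lambda^R\ge2$.

An algorithm with slack $\varepsilon$ thus decides Independent Set. Both $N$ and $1/\varepsilon$ are polynomial in $v$. $\blacksquare$

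### 5.4 Unbounded Likelihood Ratios

**Theorem 4.** *There is a constant $c_0>0$ such that, when $B$ is unrestricted, the problem is NP-hard with slack $2^{N^{c_0}}$, even for $d=2$ and linear costs.*

*Proof.* Put $q_u=q=2^{-v}/(100v^5)$, $\lambda=q^{-3}$, and $\Theta=\lambda^{-10kA}$. For vertex $u$, start with the measure $\lambda^{-3A}\nu_u$. For the gate, start with $\lambda^{-7kA}$ times the uniform law on $\mathcal B$.

Each of these measures has $\sum_j\mu(j)\lambda^j\le1$. Normalize it by adding equal masses at $\pm11kA$. The added mass is at most $2\lambda^{-11kA}$ per source. For a plan with at most $k+1$ queries, terms that involve an added mass contribute at most $2(k+1)\lambda^{-11kA}\le\Theta q^3$ to $2\,\mathrm{err}$.

Consider the gate together with an independent set of size $k$. In the remaining terms, the answers can sum to zero only if $S\in\mathcal B$. Every nonzero sum $z$ has $\lambda^{-|z|}\le q^3$. By (10) and (11),

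$$2\,\mathrm{err}\le\Theta(8k^3q^3+2q^3)\le10k^3q^3\Theta=:2\alpha .$$

Suppose there is no independent set of size $k$. A plan of cost at most $2k+1$ falls into one of three cases.

- It uses the gate and $k$ vertex queries. Since $|\mathcal B|\le2v^2$, (11) gives $2\,\mathrm{err}\ge\Theta q^2/(8v^2)$.
- It uses the gate and fewer vertex queries. The terms in which all vertex answers are zero give $2\,\mathrm{err}\ge\frac12\Theta\lambda^{3A-2.6A}\ge\Theta$.
- It avoids the gate. The all-zero answers give $2\,\mathrm{err}\ge\frac12\lambda^{-3A(2k+1)}\ge\Theta$.

In every case, $\mathrm{err}/\alpha\ge1/(80v^5q)>2^v$. Both $N$ and $B$ are polynomial in $v$, which proves the claim. $\blacksquare$

Under the Exponential Time Hypothesis, Independent Set has no $2^{o(v)}$-time algorithm [17]. The two reductions then exclude time $N^{O(\varepsilon^{-c_1})}$ at $B=2$, and time $N^{O(B^{c_1})}$ at $\varepsilon=1$, for some $c_1>0$. For two labels, the exponent in Theorem 1 is therefore optimal up to the degree of its polynomial.

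### 5.5 Many Labels or a Prescribed Rule

Part (a) below follows the Set Cover idea of Dean et al. [4], with a constant gap and bounded likelihood ratios.

**Theorem 5.** *For $B=2$ and slack $1/2$, the problem is NP-hard in each of these cases:*

*(a) $d$ is unrestricted;*

*(b) $d=2$, and both feasibility and the returned rule are restricted to MAP under the uniform prior.*

*Proof.* (a) Take a Set Cover instance on $v$ elements. The labels are pairs $(u,b)$ of an element and a bit. Each set gives a source of cost 1 per query. If the set contains $u$, it reports $b$ flipped with probability $1/4$. Otherwise it reports a fair bit.

Each binary digit of $u$ gives a free source that reports the digit flipped with probability $1/4$. It may be queried $\lceil8\ln(20v)\rceil$ times. By Hoeffding's inequality, these sources identify $u$ with error at most $0.05$.

Set all tolerances to $0.3$. Every cover gives a feasible plan. If the queried sets miss $u$, then $(u,0)$ and $(u,1)$ are indistinguishable, so one has error at least $1/2>0.45$. The returned plan therefore gives a minimum cover.

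(b) Take a Subset Sum instance with positive integers $a_1,\dots,a_v$ and target $t$. Put $q=1/(100v)$ and $\kappa=q/(10(t+\sum_ia_i)^2)$. All costs are zero.

Source $i$ may be queried at most once and has two answers. Its *usual* answer has probability $1-q$ under label 1 and $(1-q)(1+\kappa a_i)$ under label 2. One further source must be queried exactly once:

| Answer | $o_1$ | $o_2$ | $o_-$ | $o_+$ |
|---|---|---|---|---|
| Label 1 | $\frac12-\frac25\kappa t$ | $\frac1{10}$ | $\frac15(1+\kappa(t-\frac12))$ | $\frac15(1+\kappa(t+\frac12))$ |
| Label 2 | $\frac1{10}$ | $\frac12$ | $\frac15$ | $\frac15$ |

Let $z$ be the sum of the selected numbers. Under either label, all selected sources give their usual answers with probability at least $0.99$. Their joint likelihood ratio then lies in $[1+\kappa z,\ 1+\kappa(z+\frac12))$.

On this event, MAP predicts 1 on $o_1$ and 2 on $o_2$. It predicts 2 on $o_-$ exactly when $z\ge t$, and on $o_+$ exactly when $z>t$. If $z=t$, both errors are at most $0.32$. Otherwise one error is at least $0.495>1.5\cdot0.32$. Tolerances of $0.32$ complete the reduction. $\blacksquare$

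## 6 Concluding Remarks

We have shown that minimum-cost query planning with exact error probabilities has an approximation scheme at all tolerances when the number of labels and the likelihood ratios are bounded. The exact-occupancy recurrence of [5] handles the costs and limits. Tilted signatures supply an occupancy that controls the error in relative terms. The table summarizes the scenarios.

| Scenario | Result |
|---|---|
| Arbitrary costs, limits, and tolerances | Cost at most OPT with slack $\varepsilon$, in time $N^{(dB/\varepsilon)^{O(d)}}$ |
| Bayes error under a budget | Factor $1+\varepsilon$, in the same time |
| Linear costs, loose limits, $\ell\ge4\Delta$ | No slack, cost ratio $1+O(d^2(B+\log d)/\ell)$ |
| Any one of $d$, $B$, $1/\varepsilon$ unbounded | NP-hard |
| Tolerances per label with MAP prescribed | NP-hard for $d=B=2$ and slack $1/2$ |

The constants in the scheme are large, so it settles the complexity question without giving a practical solver. We do not know whether time of the form $\Phi(d,B,\varepsilon)\,N^{O(1)}$ is possible. Continuous sources with unbounded likelihood ratios, including the Gaussian features of [6], are also outside our analysis.
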